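\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf\Large Asymptotics of the Error of Best Uniform Approximation of Periodic Stationary Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Let $E_n$ be the error of best uniform approximation of a periodic stationary Gaussian process by trigonometric polynomials of degree $n$. Under a regularity condition on the spectrum above frequency $n$, and with no condition below it, we prove that the normalised $E_n$ has a Gumbel limit. The leading constant is the value of an extremal problem for measures with a spectral gap. For the spectrum $k^{-1-\alpha}$ with $0<\alpha<2$, the centering is not of Pickands' form: it equals $\sqrt{2\log n}+(\log n)^{-1/(4-\alpha)+o(1)}$. The Brownian bridge is the case $\alpha=1$.

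\section{Introduction}

Let $\{X(t),t\in\R\}$ be a centered $2\pi$-periodic stationary Gaussian process with continuous paths, that is,
\begin{equation}\label{X}
X(t)=\sum_{k\ge0}\sigma_k(\xi_k\cos kt+\zeta_k\sin kt).
\end{equation}
Here and below $\xi,\xi_k,\zeta_k$ are independent standard Gaussian variables. Write $\|\cdot\|$ for the uniform norm on $\R$, and let
$$E_n(X)=\min\{\|X-p\|:\ p\text{ is a real trigonometric polynomial of degree at most }n\}$$
be the error of best (Chebyshev) approximation.

When $X$ is approximated by a linear, translation invariant method, the error is a stationary Gaussian process which changes with $n$. This led Seleznjev (1991) to study uniform norms of sequences of such processes. His theorem is the case $r=0$ of the following statement. The strongly dependent case $r>0$ is due to Tan, Hashorva and Peng (2012).

\medskip
\textbf{Theorem A}. {\sl Let $X_n$ be continuous stationary Gaussian processes with mean zero, variance one and correlation functions $r_n$. Suppose that, uniformly in $n$, we have $r_n(t)=1-c_n|t|^\alpha+o(|t|^\alpha)$ as $t\to0$, where $c_n\to1$ and $\alpha\in(0,2]$; that $|r_n|$ stays away from $1$ outside each neighbourhood of $0$; and that $r_n(t)\log t\to r\in[0,\infty)$ as $t\to\infty$. Let $T=T(n)\to\infty$ and
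\begin{equation}\label{pick}
a_T=\sqrt{2\log T},\qquad d_T=a_T+a_T^{-1}\log\big(\mathcal H_\alpha(2\pi)^{-1/2}a_T^{2/\alpha-1}\big),
\end{equation}
with $\mathcal H_\alpha$ the Pickands constant. Then
$$\pk{a_T\Big(\sup_{t\in[0,T]}|X_n(t)|-d_T\Big)\le x}\to\E\exp\big(-2e^{-x-r}\cosh(\sqrt{2r}\,\xi)\big).$$}

For still stronger dependence Tan, Hashorva and Peng (2012) obtain a half-normal limit; see Mittal and Ylvisaker (1975) and Li and Muirhead (2026) for one-sided maxima. Limit laws for other linear approximations are given in Seleznjev (1996) and H\"usler et al.\ (2003). For orders of magnitude of average errors, see Sun and Wang (1995), Maiorov and Wasilkowski (1996) and Ritter (2000).

These limit theorems do not reach $E_n(X)$, the quantity against which every method of polynomial approximation is measured. The best polynomial depends nonlinearly on the whole path, and the error process is not Gaussian. By duality $E_n(X)$ is still a Gaussian supremum. However, it is indexed by a set of signed measures, and the points of maximal variance are not known explicitly. As far as we are aware, only the order of magnitude of $E_n(X)$ was known for power spectra, even for the Brownian bridge.

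We find the exact first-order asymptotics and the limit law of $E_n$ for regular spectra. For power spectra with $0<\alpha<2$ we also find the exponent of the second term. For example, the Brownian bridge $B$, approximated by trigonometric polynomials of period one, satisfies
\begin{equation}\label{bridge}
E_n(B)=\frac{K_1}{\pi\sqrt{2n}}\Big(\sqrt{2\log n}+(\log n)^{-1/3+o(1)}+\frac{G_n}{\sqrt{2\log n}}\Big).
\end{equation}
Here $0<K_1<2/3$, the $o(1)$ is deterministic, and $G_n$ converges in law to a standard Gumbel variable. The middle term is larger by a power of $\log n$ than the correction in \eqref{pick}.

The closest earlier result in spirit is that of Sen and Vir\'ag (2013). They localise the top eigenvalue of a random Toeplitz matrix to short blocks and identify its first order through a variational problem. Our first-order result follows the same pattern. For the second term we use the classical idea of measuring the set of almost maximal variance, see e.g.\ Talagrand (1988). The main work is to describe that set without solving the variational problem. We do this with Cauchy transforms, a standard tool for measures with a spectral gap; see Poltoratski (2012).

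Section 2 states the results and Section 3 proves them.

\section{Main Results}

As in Theorem A, we allow the process to depend on $n$. Let $X_n$ be given by \eqref{X} with coefficients $\sigma_{n,k}$ satisfying the following assumptions:
\begin{itemize}
\item[(A1).] $\sigma_{n,k}=n^{-1/2}q_n(k/n)$ for $k>n$, where $q_n$ is locally Lipschitz on $[1,\infty)$ and
$$|q_n(\lambda)|+\lambda|q_n'(\lambda)|\le C\lambda^{-1/2-\gamma}\quad\text{a.e.},$$
with $C>0$ and $\gamma\in(0,1)$ independent of $n$;
\item[(A2).] $q_n\to q$ pointwise, and $q$ is not identically zero.
\end{itemize}

For a finite real measure $\nu$ on $\R$, write $\|\nu\|$ for its total variation and $\hat\nu(\lambda)=\int e^{i\lambda x}d\nu$. Set
$$\cM_\tau=\{\nu:\ \|\nu\|\le1,\ \hat\nu=0\text{ on }[-\tau,\tau]\},\qquad \cM=\cM_1,$$
$$K(q)=\sup_{\nu\in\cM}\Big(\int_1^\infty q(\lambda)^2|\hat\nu(\lambda)|^2d\lambda\Big)^{1/2}.$$
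Under (A1) and (A2), $0<K(q)<\infty$. Let $K_\alpha$ be the value of $K(q)$ for $q(\lambda)=\lambda^{-(1+\alpha)/2}$, and put $u_n=\sqrt{2\log n}$.

\begin{theo}\label{T1}
(i). If (A1) and (A2) hold, then there are constants $b_n\sim u_n$ such that
$$\lim_{n\to\infty}\sup_{x\in\R}\left|\pk{u_n\Big(\frac{E_n(X_n)}{K(q)}-b_n\Big)\le x}-\exp(-e^{-x})\right|=0.$$
(ii). Let $X$ be given by \eqref{X}, with $\sigma_k$ regularly varying of index $-(1+\alpha)/2$ for some $\alpha>0$. Then
$$\lim_{n\to\infty}\frac{E_n(X)}{\sigma_n\sqrt{2n\log n}}=K_\alpha\quad\text{a.s.}$$
\end{theo}

\textbf{Remarks 2.1}. {\sl (a) The coefficients with $k\le n$ are arbitrary. So $X_n$ may be strongly dependent through its low frequencies, for instance through a common Gaussian term like the one behind the mixed and half-normal limits above. Some condition for $k>n$ is needed: if $\sigma_{n,n+1}$ is the only nonzero coefficient there, then $E_n(X_n)$ has a Rayleigh law.

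(b) In (ii), the remainder of the Fourier series has variance $\sim n\sigma_n^2/\alpha$, so the corresponding constant for Fourier sums is $\alpha^{-1/2}$. We show after Lemma \ref{tail} that $K_\alpha<\alpha^{-1/2}$ for every $\alpha>0$, and that $K_1<2/3$.}

\begin{theo}\label{T2}
Let $X$ be given by \eqref{X}, with $\sigma_k=k^{-(1+\alpha)/2}(1+o(1/\log k))$ for some $\alpha>0$. Then
$$\lim_{n\to\infty}\sup_{x\in\R}\left|\pk{u_n\Big(\frac{n^{\alpha/2}E_n(X)}{K_\alpha}-b_n\Big)\le x}-\exp(-e^{-x})\right|=0,$$
where the constants $b_n$ satisfy
\begin{align}
b_n-u_n&=(\log n)^{-1/(4-\alpha)+o(1)}&&\text{if }0<\alpha<2,\label{rough}\\
|b_n-u_n|&\le(\log n)^{-1/2+o(1)}&&\text{if }\alpha\ge2.\label{smooth}
\end{align}
\end{theo}

\textbf{Remarks 2.2}. {\sl (a) The limit law determines $b_n$ up to $o(1/u_n)$. Hence for $\alpha<2$ no centering of the form $u_n+O(u_n^{-1}\log\log n)$ is possible.

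(b) Up to a random constant, $B(t/2\pi)$ has the form \eqref{X} with $\sigma_k=1/(\sqrt2\pi k)$. This gives \eqref{bridge}.

(c) We do not obtain $K_\alpha$ or $b_n$ in closed form. The constant $b_n$ is defined as a quantile in \eqref{bn}, and \eqref{rough} determines only the exponent of its second term.}

\section{Further Results and Proofs}

Throughout, $n$ is large, $u=u_n$ and $\ell=\log u$. The letters $C,c$ denote positive constants which may change from line to line. They do not depend on $n$, on the measures considered, or on scale parameters. We write $\ip f\nu=\int f\,d\nu$, and $\Phi=1-\Psi$ is the distribution function of $\xi$.

Let $\cB_\tau$ be the space of bounded real functions on $\R$ which extend to entire functions of exponential type at most $\tau$. For $g\in\cB_\tau$ we have $|g(z)|\le\|g\|e^{\tau|\operatorname{Im}z|}$ and Bernstein's inequality $\|g'\|\le\tau\|g\|$. Bounded subsets of $\cB_\tau$ are normal families, and every $\nu\in\cM_\tau$ annihilates $\cB_\tau$. Put
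$$N_\tau(f)=\min_{g\in\cB_\tau}\|f-g\|.$$
A minimiser satisfies $\|g\|\le2\|f\|$. By the Hahn--Banach theorem,
\begin{equation}\label{dual}
N_\tau(f)=\sup_{\nu\in\cM_\tau}\ip f\nu,\qquad f\in C_0(\R).
\end{equation}
For $2\pi$-periodic $f$, averaging a minimiser over periods gives $E_n(f)=N_1(f(\cdot/n))$.

Besides Dudley's bound and the Gaussian isoperimetric inequality, we use the following facts. For the first two see Ledoux and Talagrand (1991). In them, $Z$ is the supremum of a bounded centered Gaussian process with variances at most $\sigma^2$.
\begin{itemize}
\item Borell's inequality: $\pk{Z>\E Z+x}\le\exp(-x^2/2\sigma^2)$ for $x\ge0$.
\item Sudakov's inequality: the index set is covered by at most $\exp(C(\E Z)^2/\delta^2)$ balls of radius $\delta$ in the canonical metric, with centers in that set.
\item Ehrhard (1983): if $Z$ is a continuous seminorm of a centered Gaussian vector, then $\Phi^{-1}(\pk{Z\le t})$ is concave in $t$.
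\item Royen (2014): closed symmetric convex sets are nonnegatively correlated under any centered Gaussian measure.
\end{itemize}

For an even function $p$ on $\R$, put $[p]=\sup_\lambda(1+|\lambda|)^{1/2+\gamma}|p(\lambda)|$. With $W_1,W_2$ independent Brownian motions, define
\begin{align*}
Y_p(x)&=\int_0^\infty p(\lambda)\big(\cos\lambda x\,dW_1(\lambda)+\sin\lambda x\,dW_2(\lambda)\big),\\
Y^{(n)}_p(x)&=\frac{p(0)\xi_0}{\sqrt{2n}}+\frac1{\sqrt n}\sum_{k\ge1}p(k/n)\Big(\xi_k\cos\frac{kx}n+\zeta_k\sin\frac{kx}n\Big).
\end{align*}
Both processes are linear in $p$.

\begin{lem}\label{sup}
If $Y=Y_p$ or $Y=Y_p^{(n)}$, then $\E\sup_{|x|\le T}|Y(x)|\le C[p]\sqrt{\log T}$ for $T\ge2$, and
$$\pk{\sup_{|x|\le\pi n}|Y(x)|>C[p]u}\le n^{-2}.$$
\end{lem}

\begin{proof}
We have $\E Y(x)^2\le C[p]^2$ and $\E(Y(x)-Y(y))^2\le C[p]^2|x-y|^{2\gamma}$. Apply Dudley's bound and Borell's inequality.
\end{proof}

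Set $D=u^7$, $L=u^8$ and $\tau_\pm=1\pm u^{-4}$. Fix a smooth nondecreasing function $\vartheta_0$, equal to $0$ on $(-\infty,0]$ and to $\pi/2$ on $[1,\infty)$. Put
$$\chi(x)=\cos\vartheta_0\big((|x|-L)/D\big),\qquad\chi_a=\chi(\cdot-a).$$
Fix an even Schwartz probability density $\kappa$ with $\hat\kappa$ supported in $[-1,1]$, and let $\kappa_a(x)=a\kappa(ax)$. Then $\tilde\chi=\chi*\kappa_{u^{-4}}$ satisfies
\begin{equation}\label{chi}
\tilde\chi\in\cB_{u^{-4}},\qquad0\le\tilde\chi\le1,\qquad\|\chi-\tilde\chi\|\le Cu^{-3}.
\end{equation}
The next lemma shows that best approximation is a local problem, if the degree is allowed to change slightly.

\begin{lem}\label{loc}
Let $f$ be bounded and continuous, $a\in\R$ and $0<l\le2(L-D)$. Then
$$N_{\tau_+}(\chi_af)-Cu^{-3}\|f\|\le N_1(f)\le\sup_{j\in\mathbb Z}N_{\tau_-}(\chi_{jl}f)+Cu^{-3}\|f\|.$$
\end{lem}

\begin{proof}
If $g\in\cB_1$, then $\tilde\chi(\cdot-a)g\in\cB_{\tau_+}$. With \eqref{chi} this gives the first inequality.

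For the second, let $I_j=[jl-l/2,jl+l/2)$ and $\phi_j=\mathbf 1_{I_j}*\kappa_{u^{-4}}$. The $\phi_j$ are nonnegative, belong to $\cB_{u^{-4}}$ and sum to one. Let $g_j\in\cB_{\tau_-}$ be a best approximant of $\chi_{jl}f$. Then $g=\sum\phi_jg_j\in\cB_1$ and
$$f-g=\sum_j\phi_j(\chi_{jl}f-g_j)+f\sum_j\phi_j(1-\chi_{jl}).$$
Since $\chi_{jl}=1$ within distance $D$ of $I_j$, the last sum is at most $\int_{|t|\ge D}\kappa_{u^{-4}}(t)dt\le Cu^{-3}$.
\end{proof}

Extend $q_n$ in any way to an even Lipschitz function on $\R$, with values and Lipschitz constant bounded uniformly in $n$. For a function $p$ write $p^\tau(\lambda)=\sqrt\tau\,p(\tau\lambda)$, so that $Y_p(\cdot/\tau)$ has the law of $Y_{p^\tau}$. By (A1),
\begin{equation}\label{reg}
[q_n^{\tau_\pm}-q_n]\le Cu^{-4},\qquad[q_n*\kappa_D-q_n]\le C/D.
\end{equation}
Define
$$Z=N_1(\chi Y_{q_n})=\sup_{\nu\in\cM}\ip{\chi Y_{q_n}}\nu,\qquad\bar\sigma^2=\sup_{\nu\in\cM}\E\ip{\chi Y_{q_n}}\nu^2.$$
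Let $\psi(v)$ be the quantile of $Z$ at level $\Phi(v)$, so that $Z$ has the law of $\psi(\xi)$.

\begin{lem}\label{ehr}
The function $\psi$ is convex, nondecreasing and $\bar\sigma$-Lipschitz. Moreover $\psi(v)\ge\bar\sigma v$ for all $v$, $\psi(0)\le C\sqrt\ell$, and $\bar\sigma\to K(q)$.
\end{lem}

\begin{proof}
Convexity is Ehrhard's theorem, and the Lipschitz bound is the isoperimetric inequality. The lower bound holds because $Z\ge\max(0,\ip{\chi Y_{q_n}}\nu)$ for each $\nu\in\cM$. The bound on the median $\psi(0)$ follows from Lemma \ref{sup}.

If $\nu\in\cM$, then $\tilde\chi\nu\in\cM_{\tau_-}$. A dilation and \eqref{chi} give $\bar\sigma\le K(q_n^{\tau_-})+Cu^{-3}$. This tends to $K(q)$, since $K(\cdot)$ is Lipschitz for the $L^2$ norm. Conversely, $\|\chi\nu-\nu\|\to0$ for each fixed $\nu\in\cM$, so $\liminf\bar\sigma\ge K(q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
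(i). Frequencies $k\le n$ do not affect $E_n$, so $E_n(X_n)=N_1(Y_{q_n}^{(n)})$. Let $p=q_n*\kappa_D$ and $f=Y_p^{(n)}$. By Lemma \ref{sup} and \eqref{reg}, with probability $1-o(1)$,
$$|E_n(X_n)-N_1(f)|\le u^{-2},\qquad\|f\|\le Cu.$$
Since $\hat p$ is supported in $[-D,D]$, the covariance of $Y_p$ vanishes outside $(-2D,2D)$. By Poisson summation, the covariance of $f$ is its $2\pi n$-periodisation. Hence each $N_\tau(\chi_af)$ has the law of $N_\tau(\chi Y_p)$. These variables are independent when the supports of the $\chi_a$ are at least $2D$ apart modulo $2\pi n$.

For $\tau=\tau_\pm$, a dilation shows that $N_\tau(\chi Y_p)$ has the law of $N_1(\chi(\cdot/\tau)Y_{p^\tau})$. We have $[p^\tau-q_n]\le Cu^{-4}$ and $\|\chi(\cdot/\tau)-\chi\|\le Cu^{-4}L/D=Cu^{-3}$. By Lemma \ref{sup}, the last variable differs from $Z$ by at most $Cu^{-2}$, outside an event of probability $2n^{-2}$.

Use the first inequality of Lemma \ref{loc} with $m_+=\lfloor\pi n/(L+2D)\rfloor$ independent windows. Use the second with $m_-=\lceil\pi n/(L-D)\rceil$ and $l=2\pi n/m_-$, together with Royen's theorem. Writing $F_n(t)=\pk{Z\le t}$, we obtain, uniformly in $t$,
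\begin{equation}\label{sand}
\big(F_n(t-Cu^{-2})-2n^{-2}\big)_+^{m_-}-o(1)\le\pk{E_n(X_n)\le t}\le\big(F_n(t+Cu^{-2})+2n^{-2}\big)^{m_+}+o(1).
\end{equation}
Define $v_n$ and $b_n$ by
\begin{equation}\label{bn}
\Psi(v_n)=\frac L{\pi n},\qquad b_n=\frac{\psi(v_n)}{K(q)}.
\end{equation}
Then $u-C\ell/u\le v_n\le u$, and $b_n\sim u$ by Lemma \ref{ehr}. By the same lemma, the one-sided derivatives of $\psi$ satisfy
$$\bar\sigma-\frac{\psi(0)}v\le\frac{\psi(v)-\psi(0)}v\le\psi'(v)\le\bar\sigma,\qquad v>0.$$
So $\psi'\to K(q)$ uniformly on $[u/2,\infty)$. For $t=K(q)(b_n+x/u)$ with $x$ fixed, it follows that
$$1-F_n(t\pm Cu^{-2})=\Psi\Big(v_n+\frac{x+o(1)}u\Big)\sim\frac L{\pi n}e^{-x}.$$
Since $m_\pm\sim\pi n/L$, both sides of \eqref{sand} tend to $\exp(-e^{-x})$. The limit is continuous, so the convergence is uniform.

(ii). There is a smooth function $S$ with $S(k)\sim\sigma_k$ and $xS'(x)/S(x)\to-(1+\alpha)/2$; see Bingham et al.\ (1987), Section 1.8. The functions $q_n(\lambda)=S(n\lambda)/S(n)$ satisfy (A1) with any $\gamma<\min(\alpha/2,1)$, and they satisfy (A2). For $k>n$, the coefficients of $X/(\sqrt n\sigma_n)$ are $n^{-1/2}q_n(k/n)(1+o(1))$, uniformly in $k$. Part (i) and Lemma \ref{sup} give the claim in probability.

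By Gaussian concentration, $E_n(X)/(\sqrt n\sigma_n)$ deviates from its median by more than $\varepsilon u$ with probability at most $2n^{-c\varepsilon^2}$. So the convergence is almost sure along $n=\lfloor a^j\rfloor$, for each $a>1$. Since $E_n(X)$ is nonincreasing and $\sigma_n\sqrt{n\log n}$ is regularly varying, letting $a\downarrow1$ finishes the proof.
\end{proof}

We turn to Theorem \ref{T2}. From now on $q_n=q$ is a fixed smooth even function, equal to $|\lambda|^{-(1+\alpha)/2}$ for $|\lambda|\ge1/2$. Put $K=K_\alpha$ and $Y=Y_q$. The covariance $r$ of $Y$ satisfies $|r(x)|\le C(1+|x|)^{-4}$. Let
$$Q(\nu)=\E\ip Y\nu^2=\ip{r*\nu}\nu=\int_0^\infty q^2|\hat\nu|^2d\lambda.$$
By scaling,
\begin{equation}\label{scale}
Q(\nu)\le K^2\tau^{-\alpha},\qquad\nu\in\cM_\tau,\ \tau\ge1/2.
\end{equation}
For a real Lipschitz function $\vartheta$ and $\|\nu\|\le1$ we have, as in the IMS localisation formula,
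\begin{equation}\label{ims}
Q(\nu\cos\vartheta)+Q(\nu\sin\vartheta)=\iint r(x-y)\cos(\vartheta(x)-\vartheta(y))\,d\nu(x)d\nu(y)=Q(\nu)+O(\|\vartheta'\|^2).
\end{equation}
In particular $Q(\chi\nu)\le Q(\nu)+Cu^{-14}$, and $\bar\sigma^2\le K^2+Cu^{-14}$.

\begin{lem}\label{tail}
Let $\nu\in\cM$ satisfy $Q(\nu)\ge K^2-\varepsilon$, where $0<\varepsilon\le K^2/2$. Suppose that $0$ is a median of $|\nu|$. Then
\begin{align}
|\nu|(|x|>y)&\le C(1/y+\varepsilon),&&y>0,\label{up}\\
\int\frac{x^2}{x^2+y^2}\,d|\nu|&\ge c/y-C\varepsilon,&&y\ge2.\label{low}
\end{align}
\end{lem}

\begin{proof}
For \eqref{up} we may assume $\|\nu\|=1$. Let $\phi$ be the characteristic function of $|\nu|$, and let $0<a\le1/2$. The four measures $(1\pm\cos ax)\nu$ and $(1\pm\sin ax)\nu$ have total variations $1\pm\operatorname{Re}\phi(a)$ and $1\pm\operatorname{Im}\phi(a)$. Their Fourier transforms vanish on $[-1+a,1-a]$. Adding their values of $Q$ and using \eqref{scale} and \eqref{ims}, we get
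$$6Q(\nu)-Ca^2\le K^2(1-a)^{-\alpha}\big(4+2|\phi(a)|^2\big).$$
Hence $1-|\phi(a)|^2\le C(a+\varepsilon)$. The weak symmetrisation inequality and the truncation inequality for characteristic functions give, for $y\ge4$,
$$|\nu|(|x|>y)\le Cy\int_0^{2/y}(1-|\phi(a)|^2)\,da\le C(1/y+\varepsilon).$$
For $y<4$ the bound is trivial.

For \eqref{low} put $a=1/y$. By \eqref{dual}, \eqref{scale} and the Cauchy--Schwarz inequality, there is $g\in\cB_{1+a}$ with $\|r*\nu-g\|\le K^2(1+a)^{-\alpha/2}$ and $\|g\|\le C$. Thus $\ip g\nu\ge ca-\varepsilon$. The functions $g((1-a)x)$ and $g((1-2a)x)$ belong to $\cB_1$. Therefore
$$\ip g\nu=\int\big(g(x)-2g((1-a)x)+g((1-2a)x)\big)d\nu\le C\int\min(1,a^2x^2)\,d|\nu|,$$
which proves \eqref{low}.
\end{proof}

We can now verify Remark 2.1(b). If $\varepsilon$ is small, then \eqref{up} and $\hat\nu(1)=0$ give $|\hat\nu|\le1/2$ on a fixed interval $[1,1+c]$. Hence $K_\alpha^2<\int_1^\infty\lambda^{-1-\alpha}d\lambda=1/\alpha$. Next, $Q(\nu)=\ip{(r-g)*\nu}\nu$ for $g\in\cB_1$ and $\nu\in\cM$, so $K^2\le N_1(r)$. For $\alpha=1$ the function $r(x)+\pi|x|/2$ is entire of type at most $1/2$. The uniform distance from $|x|$ to the entire functions of type at most one is Bernstein's constant $0.2801\ldots$; see Varga and Carpenter (1985) for its value. Thus $K_1^2\le0.2802\,\pi/2<4/9$.

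\medskip
Fix a small $\eta>0$, on which constants may now depend. We write $A\preceq B$ if $A\le C\ell^CB$. For $\delta\ge1/u$ let
$$\cA_\delta=\{\nu\in\cM:\ Q(\chi\nu)\ge K^2-\delta^2\}.$$
Suppose $1/u\le\delta\le u^{-7\eta}$ and $\nu\in\cA_\delta$. Put
\begin{equation}\label{h}
h=\frac{\chi\cdot(r*(\chi\nu))}{K^2+\delta^2}.
\end{equation}
By the Cauchy--Schwarz inequality, $\ip h{\nu'}\le1$ for all $\nu'\in\cM$. So we may choose $g\in\cB_1$ with $\|h-g\|\le1$, and then $\|g\|\le C$.

We move the origin to a median of $|\nu|$. This translates $\chi$, which is harmless, since the position of its support is not used in the estimates for $h$ and $g$. Lemma \ref{tail} applies with $\varepsilon=2\delta^2$, and it gives
\begin{equation}\label{hdec}
|h(x)|\le C\big((1+|x|)^{-1}+\delta^2\big).
\end{equation}
We also need a consequence of Taylor's formula. If $|f|\le1+a$ and $|f''|\le C$ on $[x-1,x+1]$, where $0\le a\le C$, then
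\begin{equation}\label{landau}
f'(x)^2\le C\big(1+a-|f(x)|\big).
\end{equation}
The next lemma is the central step. It says that an almost extremal measure is thinly spread, and that over a long range the critical points of $g$ are nondegenerate.

\begin{lem}\label{struct}
Let $1/u\le\delta\le u^{-7\eta}$, and let $\nu,g$ be as above. Put $w(x)=(1+|x|)^{-2}+\delta^2$. Then

(a) $|\nu|([x-1,x+1])\preceq w(x)$ for all $x\in\R$;

(b) $1\preceq|g'(x)|+|g''(x)|$ for $u^\eta/2\le|x|\le2u^{-\eta}/\delta$.
\end{lem}

\begin{proof}
{\it Step 1: $g'$ is small where $\nu$ has mass.} Let $\varsigma=d\nu/d|\nu|$ and $\Delta=1-\varsigma(h-g)\ge0$. Then $\int\Delta\,d|\nu|=\|\nu\|-\ip h\nu\le C\delta^2$. By \eqref{hdec} and \eqref{landau},
\begin{equation}\label{gp}
g'(t)^2\le C\big(\Delta(t)+(1+|t|)^{-1}+\delta^2\big)\qquad|\nu|\text{-a.e.}
\end{equation}
With \eqref{up} and the Cauchy--Schwarz inequality this yields
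\begin{equation}\label{gpt}
\int_{|t|>T}|g'|\,d|\nu|\le CT^{-3/2},\qquad1\le T\le1/\delta.
\end{equation}

{\it Step 2: Cauchy transforms.} For $z=x+iy$ with $y>0$, let $G(z)=\int(z-t)^{-1}d\nu(t)$. Let $f$ be entire of type at most one and bounded on $\R$. Then so is $t\mapsto(f(z)-f(t))/(z-t)$, and $\nu$ annihilates it. Hence
\begin{equation}\label{cauchy}
f(z)G(z)=\int\frac{f(t)\,d\nu(t)}{z-t}.
\end{equation}
The choice $f(z)=e^{-iz}$ gives $|G(z)|\le e^{-y}/y$. Put $U=gG$ and $V=g'G$. Since $-\varsigma g=1-\Delta-\varsigma h$, we have
\begin{equation}\label{U}
\operatorname{Im}U(z)=\int\frac y{(x-t)^2+y^2}\,(1-\Delta-\varsigma h)(t)\,d|\nu|(t).
\end{equation}

Let $c_1=\int_{|t|\le1/\delta}tg'(t)\,d\nu$, which is bounded by \eqref{gpt}. Suppose $2\le T\le\min(|z|,1/\delta)$. For $|t|\le T/2$ write $(z-t)^{-1}=z^{-1}+tz^{-2}+O(t^2|z|^{-3})$. Using $\ip{g'}\nu=0$ and \eqref{gpt}, we obtain
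\begin{equation}\label{V}
V(z)=\frac{c_1}{z^2}+O(T^{-5/2})+\int_{|t|>T/2,\ |t-z|<T}\frac{g'(t)\,d\nu(t)}{z-t}.
\end{equation}

Let $A\ge1$ be the least constant with $|\nu|([x-1,x+1])\le Aw(x)$ for all $x$. It is finite, since $w\ge\delta^2$. A unit interval in $\{|t|>T/2\}$ has $|\nu|$-measure at most $CAT^{-2}$. By \eqref{gp}, the integral of $|g'|\,d|\nu|$ over it is at most $C(AT^{-5/2}+\delta\sqrt A/T)$. Summing over such intervals, we get for $T=\min(|x|,1/\delta)\ge2$
\begin{equation}\label{V2}
|V(z)-c_1z^{-2}|\le C(y^{-1}+\ell)\,T^{-2}\big(AT^{-1/2}+\delta T\sqrt A\big).
\end{equation}

{\it Step 3: $|c_1|\ge c$.} Take $z=iy$ with $y=1/\delta$. The function $1-\Delta-\varsigma h$ has $|\nu|$-integral zero. So \eqref{U}, \eqref{hdec} and Lemma \ref{tail} give
$$-y\operatorname{Im}U(iy)=\int\frac{t^2}{t^2+y^2}(1-\Delta-\varsigma h)\,d|\nu|\ge\frac cy-\frac{C\log y}{y^2}.$$
The function $e^{iz}g(z)$ is bounded in the upper half-plane, so Cauchy's estimate gives $|g'(iy)+ig(iy)|\le Ce^y/y$. By \eqref{cauchy} with $f(z)=e^{-iz}$, the equality $\hat\nu(-1)=0$, and \eqref{up},
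$$e^y|G(iy)|\le\frac1y\int\min(1,|t|/y)\,d|\nu|\le\frac{C\log y}{y^2}.$$
Thus $|V(iy)+iU(iy)|\le Cy^{-3}\log y$, and so $|V(iy)|\ge cy^{-2}$. In \eqref{V} with $T=y$ the last integral is over the empty set. Hence $|c_1|\ge c$.

{\it Step 4: proof of (a).} We may assume $A>\ell^5$. Choose $x$ with $|\nu|([x-1,x+1])\ge Aw(x)/2$. If $|x|\le\ell^5$, then $A\le C\ell^{10}$, as required. We show that the other case is impossible. In that case $T=\min(|x|,1/\delta)>\ell^5$.

By \eqref{hdec}, $|h|\le1/2$ outside a fixed bounded interval. For $1\le y\le10\ell$, formula \eqref{U} therefore gives
\begin{equation}\label{Ulow}
\operatorname{Im}U(x+iy)\ge\frac{Aw(x)}{8y}-\frac{Cy}{x^2}-C\delta^2\ge\frac{cA}{\ell T^2}\ge u^{-2}.
\end{equation}
So $g$ and $G$ have no zeros on this vertical segment. By \eqref{V2} and \eqref{Ulow}, on the segment
$$|g'/g|=|V/U|\le C\ell^2(T^{-1/2}+A^{-1/2})\le1/2.$$
As $|g(x+i)|\le C$, it follows that $|g(x+iy)|\le Ce^{y/2}$, and hence $|U(x+iy)|\le Ce^{-y/2}$. At $y=10\ell$ this is $Cu^{-5}$, which contradicts \eqref{Ulow}.

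{\it Step 5: proof of (b).} Let $x$ be as in (b), and let $u^{-\eta/4}\le y\le1$. By (a), \eqref{V2} and Step 3, $|V(z)|\ge cx^{-2}$. Since $\hat\nu(0)=0$, we have $G(z)=z^{-1}\int t(z-t)^{-1}d\nu$. Use (a) on $|x|/2\le|t|\le2|x|$ and \eqref{up} elsewhere. This gives $|G(z)|\preceq x^{-2}/y$. So there is $d_0$, of the form $c\ell^{-C}$, with
$$d_0y\le|g'(x+iy)|\le|g'(x)|+y|g''(x)|+C_1y^2.$$
Taking $y=d_0/(2C_1)$ proves (b).
\end{proof}

Part (a) lets us smooth $h$. Fix $\beta\in(0,1)$ with $\beta\le\alpha/2$, and let $0<s\le1$. Let $\phi$ be a smooth even function, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $r_s(x)=\int_0^\infty q(\lambda)^2\phi(s\lambda)\cos\lambda x\,d\lambda$. Integration by parts gives
$$|r-r_s|+s^2(|r_s|+|r_s'|+|r_s''|)\le Cs^{2\beta}(1+|x|)^{-4}.$$
Define $h_s$ by \eqref{h} with $r_s$ in place of $r$. By Lemma \ref{struct}(a),
\begin{equation}\label{hs}
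|h(x)-h_s(x)|+s^2\big(|h_s'(x)|+|h_s''(x)|\big)\preceq s^{2\beta}w(x).
\end{equation}

Let $\cM^*$ consist of those $\nu\in\cM$ which are within $u^{-4}$, in total variation, of a discrete measure with at most $\ell+3$ atoms in each interval $[j,j+1)$, $j\in\mathbb Z$.

\begin{lem}\label{sparse}
For $F\in C_0(\R)$ we have $N_1(F)\le\sup_{\nu\in\cM^*}\ip F\nu+u^{-4}\|F\|$.
\end{lem}

\begin{proof}
Let $\nu\in\cM$ and $m=\lceil\ell\rceil$. By Carath\'eodory's theorem, on each $[j,j+1)$ we can replace $\nu$ by a measure with at most $m+2$ atoms, without increasing the total variation or changing the integrals of $F,1,x,\dots,x^{m-1}$. Call the result $\nu'$. By Taylor's formula and Bernstein's inequality, $|\ip p{\nu'}|\le2\|p\|/m!$ for $p\in\cB_1$.

By the Hahn--Banach theorem there is a measure $\omega$ with $\|\omega\|\le2/m!$ such that $\nu'-\omega$ annihilates $\cB_1\cap C_0(\R)$. Then $\nu''=(\nu'-\omega)/(1+2/m!)\in\cM$ and $\|\nu''-\nu'\|\le4/m!\le u^{-4}$. So $\nu''\in\cM^*$, and \eqref{dual} gives the claim.
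\end{proof}

\begin{lem}\label{width}
Fix $0<\beta<\min(\alpha/2,1)$. For $\delta\ge1/u$ and $\nu\in\cA_\delta\cap\cM^*$, let
$$\Gamma=\{\nu'\in\cA_\delta\cap\cM^*:\ Q(\chi(\nu'-\nu))\le\delta^2\}.$$
Then
$$\E\sup_{\nu'\in\Gamma}\ip{\chi Y}{\nu'}\le u^{8\eta}\delta^{2/(3-\beta)}.$$
\end{lem}

\begin{proof}
If $\delta>u^{-7\eta}$, the claim follows from $\E Z\le C\sqrt\ell$. Otherwise take $h,g$ and the origin as in Lemma \ref{struct}, and put
$$R=u^\eta\delta^{-2(1-\beta)/(3-\beta)},\qquad S=u^{-\eta}/\delta,\qquad s=\delta\sqrt R=u^{\eta/2}\delta^{2/(3-\beta)}.$$
Then $u^\eta\le R\le S\le u$, $s\le1$ and $Rs^{1-\beta}\ge u^\eta$. Let $J=\{R\le|x|\le S\}$ and $f=g-h_s$. By \eqref{hs},
\begin{equation}\label{hs2}
|h-h_s|\le s^2,\qquad|h_s'|+|h_s''|\le u^{-\eta}\qquad\text{on }\{|x|\ge R/2\}.
\end{equation}

{\it Step 1: measures in $\Gamma$ concentrate where $f'$ is small.} Let $\nu'\in\Gamma$. Polarisation gives $\ip h{\nu'}\ge1-C\delta^2$. By \eqref{hdec}, $|\nu'|$ then has mass at least $c$ in a fixed bounded interval. By Lemma \ref{tail}, its median is therefore bounded. So $\nu'$ satisfies \eqref{up} about the present origin, with $\varepsilon=2\delta^2$.

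We also have $\int(1-|h-g|)\,d|\nu'|\le C\delta^2$. By \eqref{landau} and \eqref{hs2}, $f'^2\le C(1-|h-g|+s^2)$ on $J$. Hence $\int_Jf'^2\,d|\nu'|\le C(\delta^2+s^2/R)\le C\delta^2$. H\"older's inequality gives
\begin{equation}\label{conc}
\int_J|f'|^\beta\,d|\nu'|\le C\delta^\beta R^{\beta/2-1}=Cs^\beta/R\le Cs.
\end{equation}

{\it Step 2: interpolation at the zeros of $f'$.} By Lemma \ref{struct}(b), $|g'|+|g''|\ge d$ on $\{R/2\le|x|\le2S\}$, with $d$ of the form $c\ell^{-C}$. Let $x_j$ be the zeros of $g'$ with $R-1\le|x_j|\le S+1$. As $\|g'''\|\le C$, we have $|g''|\ge d/2$ on the intervals $|x-x_j|\le cd$. So the $x_j$ are $cd$-separated. By \eqref{hs2}, $|f''|\ge d/4$ on each such interval, and $f'$ has a zero $y_j$ in it with $|y_j-x_j|\preceq u^{-\eta}$.

Suppose $x\in J$ and $|f'(x)|\le c'd^2$, with $c'$ small. Then $|g'(x)|\le2c'd^2$ and $|g''(x)|\ge d/2$, so $x$ lies in one of these intervals. Consequently
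\begin{equation}\label{dist}
\min\big(1,\inf_j|x-y_j|\big)\preceq|f'(x)|,\qquad x\in J.
\end{equation}

For a real vector $a=(a_j)$, put
$$p_a(x)=\sum_j\frac{a_j\,g'(x)}{g''(x_j)(x-x_j)}\in\cB_1.$$
Then $p_a(x_j)=a_j$. We have $|g'(x)/(x-x_j)|\le C/(1+|x-x_j|)$, and the $x_j$ are $cd$-separated and satisfy $|x_j|\le u+1$. Hence $\|p_a'\|\le\|p_a\|\preceq\max|a_j|$. So the map $a\mapsto(p_a(y_j))_j$ differs from the identity by an operator of norm $\preceq u^{-\eta}$ for the maximum norm. Its inverse exists and has norm at most $2$.

Write $\|F\|_\beta=\|F\|+\sup_{0<|x-y|\le1}|F(x)-F(y)|/|x-y|^\beta$. For every $F$ with $\|F\|_\beta<\infty$ we have found $p\in\cB_1$ such that $p(y_j)=F(y_j)$ for all $j$ and $\|F-p\|_\beta\preceq\|F\|_\beta$. By \eqref{dist}, $|F-p|\preceq\|F\|_\beta|f'|^\beta$ on $J$. Now use $\ip p{\nu'}=0$, \eqref{conc}, and $|\nu'|(|x|>S)\le C/S\le Cu^\eta s$. We obtain
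\begin{equation}\label{inner}
\Big|\ip F{\nu'}-\int_{|x|<R}(F-p)\,d\nu'\Big|\preceq u^\eta s\|F\|_\beta,\qquad\nu'\in\Gamma.
\end{equation}
The function $p$ does not depend on $\nu'$.

{\it Step 3: counting.} On $(-R,R)$, each $\nu'\in\Gamma$ is within $u^{-4}$ of a measure with at most $CR\ell\le u^2$ atoms. Round their positions to multiples of $u^{-4/\beta}$ and their weights to multiples of $u^{-6}$. The outcome divides $\Gamma$ into at most $\exp(CR\ell^2)$ classes. By \eqref{inner}, the oscillation of $\ip F{\nu'}$ within a class is $\preceq u^\eta s\|F\|_\beta$.

Take $F=\chi Y$. Since $\beta<\min(\alpha/2,1)$, the $\beta$-H\"older norm of $Y$ on an interval of length $2$ is finite and has Gaussian tails. So $\E\|\chi Y\|_\beta\le C\sqrt\ell$. Choose one representative $\nu'$ in each class. Each $\ip{\chi Y}{\nu'-\nu}$ has variance at most $\delta^2$, so the expected maximum over the representatives is at most $C\delta\sqrt{R\ell^2}\preceq s$. Altogether the expected supremum is $\preceq u^\eta s=u^{3\eta/2}\delta^{2/(3-\beta)}$.
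\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Lemma \ref{sup}, the factor $1+o(1/\log k)$ changes $n^{\alpha/2}E_n(X)$ by $o(1/u)$ in probability. So the limit law follows from Theorem \ref{T1}(i), with $b_n$ given by \eqref{bn}. It remains to estimate $b_n$.

(1). {\it Upper bound.} Fix $0<\beta<\min(\alpha/2,1)$. Put
$$\theta=\frac{1-\beta}{2-\beta},\qquad\delta_j=2^ju^{\theta/2-1},\qquad\cA_j^*=\cA_{\delta_j}\cap\cM^*\quad(j\ge0),\qquad\cA^*_{-1}=\emptyset.$$
Let $w_j=u^{8\eta}\delta_j^{2/(3-\beta)}$ be the bound of Lemma \ref{width}. Direct calculation gives
$$uw_j\le2^ju^{\theta+8\eta},\qquad\sum_{k\ge0}w_k^2/\delta_k^2\le Cu^{\theta+16\eta}.$$
Use the canonical metric $Q(\chi(\nu-\nu'))^{1/2}$, in which $\cM$ has bounded diameter. Let $k\ge j$. By Lemma \ref{width} and Sudakov's inequality, each ball of $\cA_j^*$ of radius $\delta_k$ is covered by $\exp(Cw_k^2/\delta_k^2)$ balls of $\cA_j^*$ of radius $\delta_k/2$. Iterating, we cover $\cA_j^*$ by $\exp(Cu^{\theta+16\eta})$ of its balls of radius $\delta_j$.

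The set $\cM^*$ is the union of $O(\ell)$ layers $\cA_j^*\setminus\cA_{j-1}^*$, with $\delta_j\le C$. On the $j$-th layer the variance of $\ip{\chi Y}\nu$ is at most $K^2+\delta_0^2-\delta_j^2/4$. Let $v=u+u^{\theta-1+17\eta}$. By Lemma \ref{width} and Borell's inequality, the supremum over the part of this layer in one ball exceeds $Kv$ with probability at most
$$\exp\big(-v^2/2+C2^ju^{\theta+8\eta}-c4^ju^\theta\big)\le\exp\big(-v^2/2+Cu^{\theta+16\eta}\big).$$
Since $v^2/2\ge\log n+u^{\theta+17\eta}$, the sum over all balls and layers is at most $1/n$. By Lemmas \ref{sparse} and \ref{sup},
$$\pk{Z>Kv+Cu^{-3}}\le2/n<\Psi(v_n).$$
Hence $b_n\le v+Cu^{-3}$. Letting $\eta\downarrow0$ and $\beta\uparrow\min(\alpha/2,1)$, we obtain
\begin{equation}\label{upper}
b_n-u\le u^{-2/(4-\min(\alpha,2))+o(1)}.
\end{equation}

(2). {\it Lower bound.} Choose $\nu\in\cM$ with $\|\nu\|=1$ and $Q(\nu)\ge K^2-u^{-2}$. Translate it so that $0$ is a median of $|\nu|$. By \eqref{up}, $\|\nu-\chi\nu\|\le Cu^{-2}$. Thus $\nu\in\cA_\delta$ with $\delta=C/u$, and $\bar\sigma=K+O(u^{-2})$. By Lemma \ref{ehr}, the function $\varphi(v)=\psi(v)-\bar\sigma v$ is nonnegative, nonincreasing and $\bar\sigma$-Lipschitz. Since $u-C\ell/u\le v_n\le u$,
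\begin{equation}\label{bphi}
Kb_n=\bar\sigma v_n+\varphi(v_n)\ge Ku-C\ell/u+\varphi(u).
\end{equation}
Together with \eqref{upper}, this proves \eqref{smooth}.

Now let $\alpha<2$. We show that a high excursion gains from small displacements of the distant mass of $\nu$. Put
$$\beta=\alpha/2,\qquad s=u^{-1/(2-\beta)},\qquad R=u^\eta s^{\beta-1},\qquad J=\{R\le|x|\le L-1\}.$$
Then $us^2=s^\beta$ and $R\le u^{\eta+1/2}$. Apply \eqref{low} with $y=C_2R$. By \eqref{up}, the set $\{|x|<R\}$ contributes at most $CR/y^2$ to the integral, and $\{|x|>L-1\}$ at most $Cu^{-2}$. For a large constant $C_2$ we conclude that
\begin{equation}\label{mass}
|\nu|(J)\ge c/R.
\end{equation}

The function $k=r*(\chi\nu)/Q(\chi\nu)^{1/2}$ has norm one in the Cameron--Martin space of $Y$. Moreover, $\chi k$ is a bounded multiple of the function $h$ in \eqref{h}. Put $F=\chi(Y+2uk)$ and
$$\nabla f(x)=\tfrac12\big(f(x+s)+f(x-s)\big)-f(x).$$
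Let $p\in\cB_1$ be a best approximant of $F$. Bernstein's inequality gives $\|\nabla p\|\le s^2\|F\|$. Let $\varsigma=d\nu/d|\nu|$. The number $N_1(F)$ bounds $\varsigma(x)(F-p)$ at each of the points $x$, $x+s$ and $x-s$. Hence
$$N_1(F)\ge\varsigma(x)(F-p)(x)+\big(\varsigma(x)\nabla F(x)-s^2\|F\|\big)_+.$$
Integrating against the probability measure $|\nu|$ removes $p$:
\begin{equation}\label{gain}
N_1(F)\ge\ip F\nu+\int_J\big(\varsigma\nabla F-s^2\|F\|\big)_+d|\nu|.
\end{equation}

By \eqref{hs}, $|\nabla h|\preceq s^{2\beta}R^{-2}=u^{-2\eta}s^2$ on $J$. Also $\|F\|\le Cu+\|\chi Y\|$. So the integrand in \eqref{gain} is at least
$$\big(\varsigma(x)\nabla Y(x)-Cs^\beta\big)_+-s^2\|\chi Y\|.$$
The Gaussian variable $\nabla Y(x)$ has variance $\int_0^\infty q^2(1-\cos\lambda s)^2d\lambda\ge cs^{2\beta}$, while $s^2\E\|\chi Y\|=o(s^\beta)$. The expectation of the integrand is therefore at least $cs^\beta$. By \eqref{mass},
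\begin{equation}\label{mean}
\E N_1(F)\ge2uQ(\chi\nu)^{1/2}+cs^\beta/R\ge2\bar\sigma u-C/u+cu^{-\eta}s.
\end{equation}

By the Cameron--Martin formula and the Neyman--Pearson lemma, for every Borel set $H$ of paths,
$$\pk{Y+2uk\in H}\le\Phi\big(\Phi^{-1}(\pk{Y\in H})+2u\big).$$
Taking $H=\{f:N_1(\chi f)>t\}$ shows that $N_1(F)$ is stochastically dominated by $\psi(\xi+2u)$. Thus
$$\E N_1(F)-2\bar\sigma u\le\E\varphi(\xi+2u)\le\varphi(u)+\bar\sigma\,\E(-\xi-u)_+\le\varphi(u)+C/n.$$
Combining this with \eqref{mean} and \eqref{bphi}, we get
$$b_n-u\ge cu^{-\eta-2/(4-\alpha)}-C\ell/u.$$
Since $2/(4-\alpha)<1$, the first term dominates for every small $\eta$. With \eqref{upper} and $u=\sqrt{2\log n}$, this proves \eqref{rough}.
\end{proof}

\end{document}
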